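# The exact worst-case convergence rate of scaled cuts for multistage stochastic mixed-integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Benders decomposition with scaled cuts for $T$-stage stochastic mixed-integer programs (SMIPs) on a finite scenario tree, with bounded feasible regions and relatively complete recourse. Romeijnders and van der Laan proved, without a rate, that iterated scaled cut closures converge uniformly to the convex envelope of the first-stage expected cost to-go function. We determine the worst-case rate, including its constant. After $k$ backward passes the error is at most $\big(((T-1)!\,H_1\cdots H_{T-1}+o(1))/k\big)^{1/(T-1)}$, where $H_t$ is a finite measure of the nonconvexity in stage $t$. Pure integer instances show that neither the exponent nor the factor $(T-1)!$ can be improved, and that no other order of the operations gives a better exponent. We also construct a randomized algorithm that needs no closures and no epigraph variables in its state. It adds one averaged Lagrangian cut per node visit, and its lower bound converges almost surely to within $\gamma(H_1+\dots+H_{T-1})$ of the optimal value, where $\gamma\in(0,1)$ is a parameter.

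## 1 Introduction

We study stochastic mixed-integer programs (SMIPs) with $T\ge 2$ stages on a finite scenario tree with node set $\mathcal N$, root $1$, and set of leaves $\mathcal L$. Node $n$ lies in stage $t_n$, has parent $a(n)$ and children $C(n)$, and is reached with probability $p_n>0$. The transition probabilities are $q_{nm}=p_m/p_n$. The first-stage decision is taken from a mixed-integer set $X_1$, and the decision at a node $n\neq 1$ from

$$\mathcal X_n(x_{a(n)})=\{x_n\in X_n: T_nx_{a(n)}+W_nx_n=b_n\}.$$

The value functions and expected cost to-go functions are

$$v_n(x_{a(n)})=\min_{x_n\in\mathcal X_n(x_{a(n)})}c_n^\top x_n+Q_n(x_n),\qquad Q_n(x_n)=\sum_{m\in C(n)}q_{nm}v_m(x_n),$$

with $Q_n\equiv0$ at the leaves. The problem is to find

$$\eta^*=\min_{x_1\in X_1}c_1^\top x_1+Q_1(x_1).$$

Without integer variables all these functions are convex, and nested Benders decomposition [3] and stochastic dual dynamic programming (SDDP) [13] apply. With binary state variables, Lagrangian cuts are exact [20]. For general mixed-integer states, averaged Lagrangian cuts can leave a gap, because an expectation of convex envelopes may be smaller than the convex envelope of the expectation.

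Van der Laan and Romeijnders [17] closed this gap for $T=2$ with *scaled cuts*. These are affine cuts whose derivation uses the current outer approximation of $Q_1$. Romeijnders and van der Laan [15] extended the method to any $T$. They keep a convex polyhedral outer approximation $\varphi_n$ of $Q_n$ at every node, depending on the decisions and the epigraph variables of all ancestors. Their main result [15, Theorem 11] states that $\varphi_1$ converges uniformly to the convex envelope $\operatorname{co}(Q_1)$ if the full scaled cut closure is applied at every node with bounded waiting times.

That theorem gives no rate. Its authors ask how the speed depends on the order of the operations, and they suggest adding single cuts instead of closures, a variant that the theorem does not cover [15, Section 6]. Later papers point out that scaled cuts cannot be computed scenario by scenario [2, 6]. In this paper we address all three points. Our contributions, under the assumptions of Section 1.1, are the following.

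- We associate with every instance finite numbers $H_1,\dots,H_{T-1}$ that bound its nonconvexity stage by stage.

- We prove that the uniform error $e_k$ after $k$ backward passes satisfies
$$e_k\le\frac{H_1+\dots+H_{T-1}}{\lfloor k^{1/(T-1)}\rfloor}\qquad\text{and}\qquad\limsup_{k\to\infty}\,k\,e_k^{\,T-1}\le (T-1)!\,H_1\cdots H_{T-1}.$$
The rate $O(k^{-1/(T-1)})$ holds for every order of operations allowed in [15, Theorem 11].

- We prove that the exponent and the factor $(T-1)!$ are best possible for every $T$. The lower bound holds for every order of operations and every selection of scaled cuts.

- We give a randomized algorithm that adds one cut per node visit, computes it separately for each child, and has no epigraph variables in its state. Almost surely, its limiting gap is at most $\gamma\sum_tH_t$ for a chosen $\gamma\in(0,1)$. Interleaving runs with $\gamma\to0$ and dense starting points gives uniform convergence to the convex envelope.

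To our knowledge, no rate has been published for the multistage scaled-cut algorithm. Other convergent methods for general mixed-integer states use nonconvex cuts [1, 2, 6, 10, 19]; see [16] for a survey. For tight Lipschitz cuts, stagewise independent noise and fixed state dimension, iteration bounds polynomial in $T$ are known [12, 19]. Those analyses need cuts that are tight at the trial point, which affine cuts in general are not.

Section 2 recalls the algorithm of [15] and defines the numbers $H_t$. Sections 3 and 4 contain the upper and lower bounds, Section 5 the single-cut algorithm, and Section 6 a discussion. The proofs are collected in the Appendix.

### 1.1 Notation and assumptions

We write $d:=T-1$. The path from the root to $n$ is $[n]$, the decisions along it are $x_{[n]}$, and

$$S_{[n]}:=\{x_{[n]}: x_1\in X_1,\ x_m\in\mathcal X_m(x_{a(m)})\ \ \forall m\in[n]\setminus\{1\}\}.$$

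The envelope $\operatorname{co}(Q_1)$ is the supremum, on $\operatorname{conv}(X_1)$, of all affine functions $\ell$ with $\ell\le Q_1$ on $X_1$. A *finite* convex function is real-valued on the whole space. A function of some variables is also regarded as a function of any longer vector that contains them.

As in [15], we assume the following.

(i) Each $X_n$ is a nonempty bounded mixed-integer polyhedral set, and thus a finite union of polytopes. All leaves lie in stage $T$.

(ii) Recourse is relatively complete: $\mathcal X_n(x_{a(n)})\ne\emptyset$ for all $n\neq1$ and $x_{a(n)}\in X_{a(n)}$.

(iii) Numbers $U_n$ with $Q_n\le U_n$ on $X_n$ are given.

## 2 Preliminaries

### 2.1 Scaled cut closures in extended spaces

The definitions in this subsection are those of [15, Section 5], in shorter notation. The state at the root is $z_1=x_1$. The state at $m\in C(n)$ is $z_m=(z_n,\theta_n,x_m)$, where $\theta_n$ is an epigraph variable. For a family $\varphi=\{\varphi_n(z_n)\}_{n\in\mathcal N}$, put $\Theta_1(\varphi):=X_1$ and

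$$\hat\Theta_n(\varphi):=\{(z_n,\theta_n): z_n\in\Theta_n(\varphi),\ \varphi_n(z_n)\le\theta_n\le U_n\},$$

$$\Theta_m(\varphi):=\{(z_n,\theta_n,x_m):(z_n,\theta_n)\in\hat\Theta_n(\varphi),\ x_m\in\mathcal X_m(x_n)\},\qquad m\in C(n).$$

We call $\varphi$ *feasible* if each $\varphi_n$ is the supremum of a nonempty family of affine functions and $\varphi_n\le Q_n$ on $\Theta_n(\varphi)$. This includes the convex polyhedral families of [15]. We write $\varphi\ge\varphi'$ if $\varphi_n\ge\varphi_n'$ on $\operatorname{conv}(\Theta_n(\varphi))$ for all $n$. In that case $\Theta_n(\varphi)\subseteq\Theta_n(\varphi')$ for all $n$.

**Definition 1.** *Let $\varphi$ be feasible and $n\notin\mathcal L$. For $m\in C(n)$, let $\Pi_m(\varphi)$ consist of all $(\alpha_m,\beta_m,\tau_m)$ with $\tau_m\ge0$ and*

$$c_m^\top x_m+\varphi_m(z_m)\ge\alpha_m-\beta_m^\top z_n-\tau_m\theta_n\qquad\forall z_m\in\Theta_m(\varphi).\tag{1}$$

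*A* scaled cut *at $n$ is a function*

$$z_n\mapsto\frac{\sum_{m\in C(n)}q_{nm}(\alpha_m-\beta_m^\top z_n)}{1+\sum_{m\in C(n)}q_{nm}\tau_m},\qquad(\alpha_m,\beta_m,\tau_m)\in\Pi_m(\varphi).\tag{2}$$

*The operation $SCC_n$ replaces $\varphi_n$ by the supremum of all scaled cuts at $n$ and leaves the other functions unchanged. For $n\in\mathcal L$, it replaces $\varphi_n$ by $0$.*

**Proposition 1** ([15, Proposition 6])**.** *If $\varphi$ and $\varphi'$ are feasible, then (i) $SCC_n(\varphi)\ge\varphi$, (ii) $SCC_n(\varphi)$ is feasible, and (iii) $\varphi\ge\varphi'$ implies $SCC_n(\varphi)\ge SCC_n(\varphi')$.*

The operation $SCC_n$ uses only the functions at $[n]\cup C(n)$, so operations within one stage commute. A *backward pass* applies $SCC_n$ once at every node, stage by stage from $T$ down to $1$. Following [15], a sequence of nodes is *admissible with constant $B$* if any $B+1$ consecutive terms contain every node.

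### 2.2 Nonconvexity bounds

Our estimates depend on the instance through the following quantities.

**Definition 2.** *A vector $H\in\mathbb R^d_+$ is a* nonconvexity bound *if for every affine $\ell$ with $\ell\le Q_1$ on $X_1$ there are finite convex functions $f_m(x_{a(m)})$, $m\ne1$, whose averages $h_n:=\sum_{m\in C(n)}q_{nm}f_m$ satisfy*

$$-H_{t_n}\le h_n\le0\quad\text{on }\operatorname{conv}(X_n),\qquad n\notin\mathcal L,\tag{3}$$

*and such that, for every leaf $l$ and every $x_{[l]}\in S_{[l]}$,*

$$\sum_{m\in[l]\setminus\{1\}}\Big(c_m^\top x_m-(f_m-h_{a(m)})(x_{a(m)})\Big)\ge\ell(x_1).\tag{4}$$

The functions $f_m-h_{a(m)}$ have conditional mean zero, and (4) says that they certify $Q_1\ge\ell$ scenario by scenario. Such certificates are known as penalties in information relaxation duality [4], and as nonlinear regularizers in two-stage dual decomposition [18]. The additional requirement here is that one function $h_n$, of oscillation at most $H_{t_n}$, makes the penalties of all children of $n$ convex. If affine penalties suffice for every $\ell$, then $H=0$ is a nonconvexity bound. None of the algorithms below needs to know $H$ or the $f_m$.

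**Proposition 2.** *(i) Every instance has a nonconvexity bound.*

*(ii) Suppose that for each $n\notin\mathcal L$, the set $X_n$ consists of integer points in a Euclidean ball of radius $R$, and $|v_m-Q_n|\le V$ on $X_n$ for all $m\in C(n)$. Then one may take $H_t=4VR^2$ for all $t$.*

Part (i) uses exact penalization of copy constraints, an idea from [1, 9, 19]. It does not require continuous value functions.

## 3 The convergence rate of the scaled-cut decomposition algorithm

Throughout this section $\varphi^0$ is feasible, $\varphi^k$ is the result of $k$ backward passes, $\Theta_n^k:=\Theta_n(\varphi^k)$, and

$$e_k:=\sup_{x_1\in\operatorname{conv}(X_1)}\big|\operatorname{co}(Q_1)(x_1)-\varphi_1^k(x_1)\big|.$$

By Proposition 1, the sets $\Theta_n^k$ decrease in $k$ and $\varphi_1^k\le\operatorname{co}(Q_1)$. Also $e_0<\infty$.

### 3.1 The intuition behind the rate

Suppose first that the children of the root are leaves and that $(j-1)(\varphi_1-\ell)\ge h_1$. For $j=1$ this holds by (3). In a child's subproblem, the term $(j-1)\theta_1$ then supplies the function $h_1$ that makes the penalty convex. Scaled cuts with $\tau_m=j-1$ therefore give $j(\varphi_1-\ell)\ge h_1$. After $N$ such rounds the error is at most $H_1/N$.

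With more stages, each round changes the function that a child has to approximate, and the child needs $N$ rounds of its own to catch up. This suggests $N^{d}$ passes for an error of order $1/N$. To obtain the right constant, we keep track of how old the information used by each node is on average.

### 3.2 Tracking moving lower bounds

Fix a nonconvexity bound $H$, an affine $\ell\le Q_1$, and corresponding functions $f_m$. Define

$$F_1:=\ell,\qquad F_m:=F_n+f_m(x_n)-h_n(x_n)-c_m^\top x_m,\quad m\in C(n).$$

Then (4) states that $F_l\le0$ on $S_{[l]}$ for every leaf $l$.

**Definition 3.** *Let $K\in\mathbb N$, $\delta\ge0$, and let $D$ be a random variable with values in $\{1,\dots,K\}$. The triple $(D,K,\delta)$ is* attainable in stage $t$ *if the following holds for every node $n$ in stage $t$ and every $k\ge K$. Whenever $g^{k-K},\dots,g^{k-1}$ are finite convex functions of $z_n$ with $g^i\le F_n$ on $\Theta_n^i$, we have*

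$$\varphi_n^k\ge\mathbb E\big[g^{k-D}\big]-\delta\quad\text{on }\Theta_n^{k-1}.$$

The delay $D$ only describes a convex combination; the algorithm is deterministic. The triple $(1,1,0)$ is attainable in stage $T$, because $\varphi_l^k=0\ge F_l$ at every leaf for $k\geq1$. The next lemma describes a single round.

**Lemma 1.** *Let $n$ lie in stage $t\le d$, let $(D,K,\delta)$ be attainable in stage $t+1$, and let $k\ge K$ and $\tau\ge0$. For $k-K\le i<k$, let $g^i$ and $G^i$ be finite convex functions of $z_n$ with*

$$g^i\le F_n\quad\text{and}\quad h_n+G^i\le\tau\varphi_n^i\qquad\text{on }\Theta_n^i.$$

*Then*

$$(1+\tau)\varphi_n^k\ge h_n+\mathbb E\big[g^{k-D}+G^{k-D}\big]-\delta\quad\text{on }\operatorname{conv}(\Theta_n^{k-1}).$$

When rounds are combined, their errors are averaged. In the analysis of inexact closures in [15, Corollary 1] they are summed.

**Lemma 2.** *Let $2\le t\le d$, and let $(D_j,K_j,\delta_j)$, $j=1,\dots,N$, be attainable in stage $t+1$. Let $I$ be uniform on $\{1,\dots,N\}$, and take $I,D_1,\dots,D_N$ independent. Then*

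$$D=\sum_{j=I}^ND_j,\qquad K=\sum_{j=1}^NK_j,\qquad\delta=\frac1N\Big(H_t+\sum_{j=1}^N\delta_j\Big)$$

*form a triple that is attainable in stage $t$.*

At the root the target $\ell$ does not move, and only the total delay matters.

**Lemma 3.** *Let $(D,K,\delta)$ be attainable in stage $2$, and let $D_1,D_2,\dots$ be independent copies of $D$. For all $N\ge1$ and $k\ge0$,*

$$\varphi_1^k\ge\ell-\frac{H_1}{N}-\delta-e_0\,\mathbb P(D_1+\dots+D_{N-1}>k-K)\quad\text{on }\operatorname{conv}(X_1).$$

### 3.3 The main convergence result

**Theorem 1.** *Consider a $T$-stage SMIP that satisfies the assumptions of Section 1.1. Let $d=T-1$, let $H$ be a nonconvexity bound, and let $\varphi^0$ be feasible.*

*(i) For all $N_1,\dots,N_d\in\mathbb N$ and $k\ge N_1\cdots N_d$,*

$$e_k\le\sum_{t=1}^d\frac{H_t}{N_t}.$$

*(ii) We have*

$$\limsup_{k\to\infty}\,k\,e_k^{\,d}\le d!\,H_1\cdots H_d.$$

The bounds do not depend on $\varphi^0$ or on the $U_n$. The dimensions, the probabilities and the number of nodes enter only through $H$. By monotonicity we obtain a quantitative form of [15, Theorem 11] under its original hypotheses.

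**Corollary 1.** *In the setting of Theorem 1, apply the operations $SCC_n$ along a sequence that is admissible with constant $B$. After $k\ge T(B+1)$ operations,*

$$\|\operatorname{co}(Q_1)-\varphi_1\|_\infty\le\frac{H_1+\dots+H_d}{\big\lfloor\big(k/(T(B+1))\big)^{1/d}\big\rfloor}.$$

## 4 A matching lower bound

In the following instance each stage makes a fair bet with a nonlinear stake, and all bets are settled in the last stage.

**Example 1.** Let $\rho\in(0,1)$ be rational and $M\in\mathbb N$. Each non-leaf node has two children. One has label $-1$ and transition probability $\rho$, and the other has label $\rho/(1-\rho)$ and transition probability $1-\rho$. Along a path, let $\xi_t$ be the label of the node in stage $t+1$. The nodes on the path with all labels $-1$ are numbered $1,\dots,T$.

In stage $t\le d$ the decision is $(u_1,\dots,u_t)\in\{-1,0,1\}^{tM}$. Its first $t-1$ blocks must equal the decision of the parent, and it has no cost. At a leaf the decision consists of binary vectors $y^+,y^-,y^0$ with

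$$y^+-y^-=(u_1,\dots,u_d),\qquad y^++y^-+y^0=\mathbf 1.$$

Its cost is $\sum_t\xi_t\mathbf 1^\top(y_t^++y_t^-)=\sum_t\xi_t\|u_t\|_1$.

The labels have mean zero. Hence, for $n$ in stage $t\le d$ and $m\in C(n)$,

$$Q_n=\sum_{s<t}\xi_s\|u_s\|_1,\qquad v_m=Q_n+\xi_t\|u_t\|_1.$$

In particular $Q_1\equiv0$ and $\eta^*=0$. The convex functions $f_m=(1+\xi_t)\|u_t\|_1-M$ have averages $h_n=\|u_t\|_1-M$ and make the left-hand side of (4) zero. Thus $H=(M,\dots,M)$ is a nonconvexity bound.

**Theorem 2.** *Consider Example 1 with $M\ge d^2/(1-\rho)^2$, any valid upper bounds $U_n$, and the feasible start $\varphi_n^0\equiv-dM$. There are numbers $A_k>0$ with*

$$\lim_{k\to\infty}kA_k^d=\rho^{d(d+1)}\,d!\,M^d$$

*that have the following property. After any finite sequence of operations $SCC_n$, of which $k$ take place at node $d$,*

$$\varphi_1(0)\le-A_k.$$

*The same holds if each operation adds only some of the available scaled cuts.*

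Since $0\in X_1$, the lower bound on $\eta^*$ also has error at least $A_k$. The proof exhibits points that survive each closure, as is customary in lower bounds on cutting-plane rank; see, e.g., [5]. Letting $\rho\to1$ identifies the worst case.

**Corollary 2.** *For every $T\ge2$, the errors $e_k$ after $k$ backward passes satisfy*

$$\sup\ \limsup_{k\to\infty}\ \frac{k\,e_k^{\,T-1}}{H_1\cdots H_{T-1}}=(T-1)!,$$

*where the supremum is over all $T$-stage instances as in Section 1.1, feasible starts, and nonconvexity bounds with positive entries.*

## 5 A single-cut algorithm without epigraph variables

Lemma 1 uses the same prescribed multiplier $\tau$ for all children. Once $\tau$ is fixed, the denominator in (2) no longer couples them. For $T=2$, such a cut is an averaged Lagrangian cut for a convex combination of the scenario cost and the current outer approximation. We use this observation to construct an algorithm for any $T$.

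Fix $\gamma\in(0,1)$ and put $\omega_t:=(1-\gamma)\gamma^{d-t}$, so that $\gamma^d+\sum_{t=1}^d\omega_t=1$. Let $n(s)$ be the node of $[n]$ in stage $s$, and let $J_n:=\sum_{j\in[n]}c_j^\top x_j$ be the accumulated cost.

At each non-leaf node we keep a maximum $\psi_n(x_{[n]})$ of finitely many affine functions. Initially all $\psi_n$ equal one constant $\underline J$ with $\underline J\le J_l$ on $S_{[l]}$ for every leaf $l$. At the leaves we always set

$$\psi_l:=\gamma^dJ_l+\sum_{t=1}^d\omega_t\psi_{l(t)}.\tag{5}$$

For $m\in C(n)$ and $x_{[n]}\in\operatorname{conv}(S_{[n]})$, consider the Lagrangian dual of [20] with state $x_{[n]}$, together with its primal form:

$$\bar\psi_m(x_{[n]}):=\max_\beta\Big\{\beta^\top x_{[n]}+\min_{y\in S_{[m]}}\big(\psi_m(y)-\beta^\top y_{[n]}\big)\Big\}=\min_{\tilde x}\big\{\mathbb E[\psi_m(\tilde x)]:\mathbb E[\tilde x_{[n]}]=x_{[n]}\big\}.\tag{6}$$

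Here $\tilde x$ ranges over random points of $S_{[m]}$ with finite support. The convex hull of the epigraph of $\psi_m$ over $S_{[m]}$ is a polyhedron, so equality and attainment in (6) follow from linear programming duality. An optimal $\beta$ gives an affine minorant of $\bar\psi_m$ that is tight at $x_{[n]}$.

**Definition 4.** *Iteration $k=0,1,\dots$ of the* single-cut algorithm *uses the current functions $\psi^k$. It starts at the root, at a point $x^k\in\operatorname{conv}(X_1)$ determined by the earlier iterations, and performs the following random walk. Ties are broken by a fixed rule.*

1. *At $n\notin\mathcal L$ with point $x_{[n]}$, solve (6) separately for each child. Record the $q_{nm}$-weighted average of the tight minorants as one cut for $\psi_n$. Move to child $m$ with probability $q_{nm}$, and draw the new point $x_{[m]}$ from the optimal $\tilde x$ in (6).*
2. *At a leaf $l$, stop with probability $\gamma^d$. With probability $\omega_t$, return to node $l(t)$ and keep the decisions $x_{[l(t)]}$.*

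*When the walk stops, add the recorded cuts to obtain $\psi^{k+1}$.*

The expected number of cuts per iteration is at most $d\gamma^{-d}$.

**Theorem 3.** *Under the assumptions of Section 1.1, let $H$ be a nonconvexity bound and put $\Psi(x_1):=c_1^\top x_1+\operatorname{co}(Q_1)(x_1)$. On $\operatorname{conv}(X_1)$, the functions $\psi_1^k$ increase and converge uniformly to a function $\psi_1^\infty\le\Psi$. Almost surely,*

$$\limsup_{k\to\infty}\big(\Psi(x^k)-\psi_1^k(x^k)\big)\le\gamma\sum_{t=1}^dH_t.\tag{7}$$

*In particular, the following hold almost surely.*

*(i) If each $x^k$ minimizes $\psi_1^k$ over $X_1$, then the lower bounds $\psi_1^k(x^k)$ converge to a limit in $[\eta^*-\gamma\sum_tH_t,\ \eta^*]$.*

*(ii) If every point of $\operatorname{conv}(X_1)$ is a limit point of $\{x^k\}$, then $\|\Psi-\psi_1^\infty\|_\infty\le\gamma\sum_tH_t$.*

The proof sums Bellman residuals along the sampled walk. This device comes from the analysis of real-time dynamic programming [8], and Leclère [12] applies it to SDDP, including passes of geometric length. What closes the Lagrangian gap here is the feedback in (5).

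**Corollary 3.** *Interleave separate runs with $\gamma=2^{-j}$, $j\in\mathbb N$, so that each run receives infinitely many iterations. With starting points as in Theorem 3 (i), the best lower bound converges to $\eta^*$ almost surely. With starting points as in (ii), the maximum of the root approximations converges uniformly to $\Psi$ almost surely.*

## 6 Conclusion and discussion

In the worst case, as $\varepsilon\to0$, the scaled-cut decomposition algorithm needs $(T-1)!\,H_1\cdots H_{T-1}\,\varepsilon^{-(T-1)}$ backward passes to reach accuracy $\varepsilon$, in the sense of Corollary 2. Every admissible order attains this exponent and no order improves it. Convergence with convex polyhedral approximations can also be obtained without closures, without epigraph variables in the state, and without joint cut generation over the children of a node.

These results have limits. The rates count closure operations and not the work within one operation. The numbers $H_t$ can be large for general mixed-integer data. The subproblems in (6) involve all decisions on a path, as do those of [15]. We have not proved a rate for the single-cut algorithm or tested it numerically. Finally, the state dimension in Example 1 grows with $T$, and we do not determine the worst case for a fixed state dimension.

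## Appendix

**Proof of Proposition 1.** We include the argument because we do not assume polyhedrality. The claims are clear for leaves, so let $n\notin\mathcal L$.

Let $\lambda$ be one of the affine functions defining $\varphi_n$. Let $L$ be a common lower bound of $c_m^\top x_m+\varphi_m$ on the bounded sets $\Theta_m(\varphi)$, $m\in C(n)$. For $\tau\ge0$, the function $L+\tau\lambda(z_n)-\tau\theta_n$ is a valid right-hand side in (1). Hence $(L+\tau\lambda)/(1+\tau)$ is a scaled cut, and $\tau\to\infty$ gives (i).

For $(z_n,\theta_n)\in\hat\Theta_n(\varphi)$, inserting into (1) an $x_m$ that attains $v_m(x_n)$ gives

$$\alpha_m-\beta_m^\top z_n-\tau_m\theta_n\le v_m(x_n).\tag{8}$$

Take $\theta_n=Q_n(x_n)$ and average over $m$. This shows that every scaled cut is at most $Q_n$ on $\Theta_n(\varphi)$. The domains at the other nodes can only shrink, so (ii) holds. Finally, $\varphi\ge\varphi'$ implies $\Pi_m(\varphi')\subseteq\Pi_m(\varphi)$, which gives (iii). $\square$

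**Proof of Proposition 2.** (i) For $L>0$, define backward in the tree, for all real vectors $x$,

$$w_m(x):=\min\big\{L\|x-y_m\|_1+c_m^\top x_m+\bar w_m(x_m): y_m\in X_{a(m)},\ x_m\in\mathcal X_m(y_m)\big\},$$

where $\bar w_n:=\sum_{m\in C(n)}q_{nm}w_m$, and $\bar w_n=0$ at leaves. The feasible pairs $(y_m,x_m)$ form a finite union of polytopes. By induction, each $w_m$ is therefore a minimum of finitely many finite convex polyhedral functions $\phi_i$. Since

$$\min_i\phi_i=\sum_i\phi_i-\max_i\sum_{j\ne i}\phi_j,$$

each $w_m$ is a difference of finite convex functions.

We claim that $\bar w_1\ge\operatorname{co}(Q_1)$ on $X_1$ for large $L$. Unrolling the recursion, we must show that

$$\sum_{m\ne1}p_m\big(c_m^\top x_m+L\|x_{a(m)}-y_m\|_1\big)-\operatorname{co}(Q_1)(x_1)\ge0\tag{9}$$

for all $x_1\in X_1$ and all feasible pairs $(y_m,x_m)$. Write this set as a finite union of polytopes, independent of $L$, on each of which no coordinate of any $x_{a(m)}-y_m$ changes sign. On each polytope the left-hand side of (9) is concave, so it suffices to check the vertices.

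At a vertex with $y_m=x_{a(m)}$ for all $m$, the decisions are feasible for the SMIP, and the sum is at least $Q_1(x_1)$. At each of the finitely many other vertices the coefficient of $L$ is positive. This proves the claim. Fix such an $L$.

For $m\in C(n)$, write $w_m-\bar w_n=\lambda_m^+-\lambda_m^-$ with $\lambda_m^\pm$ finite and convex. Let $h_n$ be $\sum_{m\in C(n)}\lambda_m^-$ minus its maximum on $\operatorname{conv}(X_n)$. Put $f_m:=w_m-\bar w_n+h_n$. These functions are convex and average to $h_n$, and (3) holds for some finite $H$.

On a feasible path, choosing $y_m=x_{a(m)}$ shows that $c_m^\top x_m\ge w_m(x_{a(m)})-\bar w_m(x_m)$. Hence the left-hand side of (4) is at least

$$\sum_{m\in[l]\setminus\{1\}}\big(\bar w_{a(m)}(x_{a(m)})-\bar w_m(x_m)\big)=\bar w_1(x_1)\ge\ell(x_1).$$

(ii) Let $o$ be the center of the ball containing $X_n$. For $m\in C(n)$ put

$$f_m(x):=\max_{y\in X_n}\Big\{(v_m-Q_n)(y)+2V\big(2(y-o)^\top(x-o)-\|y-o\|_2^2-R^2\big)\Big\}.$$

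The expression multiplying $2V$ equals $\|x-o\|_2^2-R^2-\|x-y\|_2^2$. Distinct points of $X_n$ are at distance at least $1$, so for $x\in X_n$ the maximum is attained at $y=x$. Thus, on $X_n$, we have $h_n=2V(\|x-o\|_2^2-R^2)\le0$ and $f_m-h_n=v_m-Q_n$. Inequality (4) follows by telescoping as in (i), and $h_n\le0$ on $\operatorname{conv}(X_n)$ by convexity.

For a convex combination $x=\sum_i\mu_iy_i$ of points of $X_n$, bound each maximum from below by its $\mu$-average over the $y_i$. Averaging over $m$ cancels the terms $v_m-Q_n$ and gives $h_n(x)\ge2V(2\|x-o\|_2^2-2R^2)\ge-4VR^2$. $\square$

**Proof of Lemma 1.** For $m\in C(n)$, consider the finite convex functions

$$g_m^i(z_m):=g^i(z_n)+G^i(z_n)+f_m(x_n)-\tau\theta_n-c_m^\top x_m.$$

On $\Theta_m^i$ we have $\tau\theta_n\ge\tau\varphi_n^i\ge h_n+G^i$, and therefore $g_m^i\le F_m$. Attainability in stage $t+1$ yields

$$c_m^\top x_m+\varphi_m^k(z_m)\ge\Gamma_m(z_n)-\tau\theta_n\quad\text{on }\Theta_m^{k-1},$$

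where $\Gamma_m:=f_m+\mathbb E[g^{k-D}+G^{k-D}]-\delta$ is finite and convex.

When $SCC_n$ is applied in pass $k$, the children of $n$ have been updated and the nodes of $[n]$ have not. So the function and the domain in (1) are $\varphi_m^k$ and $\Theta_m^{k-1}$. Every affine minorant $\alpha_m-\beta_m^\top z_n$ of $\Gamma_m$ thus gives $(\alpha_m,\beta_m,\tau)\in\Pi_m$. Choosing minorants that are tight at a given point shows that $(1+\tau)\varphi_n^k\ge\sum_mq_{nm}\Gamma_m$ at that point. This is the claim. $\square$

**Proof of Lemma 2.** Let $n$, $k$ and the $g^i$ be as in Definition 3. Put $k_j:=k-K+K_1+\dots+K_j$, so that $k_0\ge0$ and $k_N=k$. Define finite convex functions by $G_0^i:=0$ and

$$G_j^i:=\mathbb E\big[g^{i-D_j}+G_{j-1}^{i-D_j}\big]-\delta_j,\qquad k_j\le i\le k.$$

They are well defined because $k_{j-1}\le i-D_j\le k-1$.

We claim that $j\varphi_n^i\ge h_n+G_j^i$ on $\Theta_n^i$ for $k_j\le i\le k$. For $j=0$ this is (3). If it holds for $j-1$, then Lemma 1 with $\tau=j-1$ and the triple $(D_j,K_j,\delta_j)$ proves it for $j$, even on the larger set $\Theta_n^{i-1}$.

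Unrolling the recursion gives

$$G_N^k=\sum_{j=1}^N\mathbb E\big[g^{k-D_j-\dots-D_N}\big]-\sum_{j=1}^N\delta_j=N\,\mathbb E\big[g^{k-D}\big]-\sum_{j=1}^N\delta_j.$$

On $\Theta_n^{k-1}$, divide $N\varphi_n^k\ge h_n+G_N^k$ by $N$ and use $h_n\ge-H_t$. $\square$

**Proof of Lemma 3.** For $j\ge1$ and $i\ge0$, put

$$P_j(i):=\mathbb P(D_1+\dots+D_{j-1}>i-K),\qquad G_j^i:=j\big(\ell-\delta-e_0P_j(i)\big),$$

and let $G_0^i:=0$. We show by induction on $j$ that $j\varphi_1^i\ge h_1+G_j^i$ on $\operatorname{conv}(X_1)$ for all $i\ge0$. The case $j=0$ is (3), so let $j\ge1$.

If $i<K$, then $P_j(i)=1$, and the inequality follows from $\varphi_1^i\ge\ell-e_0$ and $h_1\le0$. If $i\ge K$, apply Lemma 1 with $\tau=j-1$ and all functions $g$ equal to $\ell$. Since $\mathbb E[P_{j-1}(i-D)]=P_j(i)$ for $j\ge2$, we obtain

$$j\varphi_1^i\ge h_1+j(\ell-\delta)-(j-1)e_0P_j(i)\ge h_1+G_j^i.$$

Now take $j=N$ and $i=k$, and use $h_1\ge-H_1$. $\square$

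**Proof of Theorem 1.** The triples constructed below depend on $H$ but not on $\ell$. We may therefore take the supremum over $\ell$ in Lemma 3, which gives

$$e_k\le\frac{H_1}N+\delta+e_0\,\mathbb P(D_1+\dots+D_{N-1}>k-K).\tag{10}$$

(i) Start from $(1,1,0)$ in stage $T$. For $t=d,\dots,2$, apply Lemma 2 with $N_t$ identical triples. This gives a triple in stage $2$ with $K=N_2\cdots N_d$ and $\delta=\sum_{t\ge2}H_t/N_t$. For $N=N_1$ and $k\ge N_1K$, the probability in (10) is zero.

(ii) For $d=1$ the claim follows from (i), so let $d\ge2$. Increasing $H$ preserves Definition 2, so by a limiting argument we may assume that all $H_t>0$. For $r=1,\dots,d-1$ put

$$\kappa_r:=r!\Big(\frac r{r+1}\Big)^r\prod_{t=T-r}^dH_t.$$

*Claim:* For each $\varepsilon\in(0,1]$ there is a triple $(D_\varepsilon,K_\varepsilon,\varepsilon)$, attainable in stage $T-r$, such that

$$\sup_{\varepsilon}\varepsilon^rK_\varepsilon<\infty\qquad\text{and}\qquad\limsup_{\varepsilon\to0}\varepsilon^r\,\mathbb E[D_\varepsilon]\le\kappa_r.$$

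We use induction on $r$. Note that increasing $\delta$ preserves attainability, and that $\mathbb E[D]=\sum_j(j/N)\mathbb E[D_j]$ in Lemma 2.

For $r=1$, use $N=\lceil H_d/\varepsilon\rceil$ copies of $(1,1,0)$. Then $K=N$ and $\mathbb E[D]=(N+1)/2$, as required.

For $r\ge2$, put $t=T-r$ and

$$\mu:=1-r^{-2},\qquad N:=\lceil r(H_t+\varepsilon)/\varepsilon\rceil,\qquad\delta_j:=\mu\varepsilon(j/N)^{1/r}.$$

Apply Lemma 2 to the triples of accuracy $\delta_j$ given by the induction hypothesis. Comparison with integrals gives

$$\sum_{j=1}^N(j/N)^{1/r}\le\frac{rN}{r+1}+1,\qquad\sum_{j=1}^N(j/N)^{1/r-1}\le rN.$$

The first estimate and $\mu r/(r+1)=(r-1)/r$ show that

$$\delta\le\frac{H_t+\varepsilon}N+\frac{r-1}r\,\varepsilon\le\varepsilon.$$

The second shows that $K=O(\sum_j\delta_j^{1-r})=O(\varepsilon^{-r})$. All $\delta_j$ are at most $\varepsilon$, so $\mathbb E[D_j]\le(\kappa_{r-1}+o(1))\delta_j^{1-r}$ uniformly in $j$ as $\varepsilon\to0$. Therefore

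$$\mathbb E[D]\le(\kappa_{r-1}+o(1))(\mu\varepsilon)^{1-r}\sum_{j=1}^N(j/N)^{1/r}\le(1+o(1))\,\kappa_{r-1}\,\mu^{1-r}\frac{r^2H_t}{r+1}\,\varepsilon^{-r}.$$

Since $\frac{r-1}{r\mu}=\frac r{r+1}$, the constant on the right equals $\kappa_r$. This proves the claim.

Now fix $\zeta>0$. For large $k$, put

$$\varepsilon:=\big((1+\zeta)\,d!\,H_1\cdots H_d/k\big)^{1/d},\qquad N:=\lceil dH_1/\varepsilon\rceil.$$

Take the triple of the claim for $r=d-1$ with accuracy $\delta=\varepsilon(d-1)/d$. Then $H_1/N+\delta\le\varepsilon$ and $K=O(\varepsilon^{1-d})=O(k\varepsilon)$. Moreover,

$$N\,\mathbb E[D]\le(1+o(1))\,d!\,H_1\cdots H_d\,\varepsilon^{-d}=(1+o(1))\frac k{1+\zeta}.$$

Hence $k-K-(N-1)\mathbb E[D]\ge\zeta'k$ for some fixed $\zeta'>0$ and all large $k$.

By Hoeffding's inequality [11], a sum of at most $N$ independent variables in $[0,K]$ exceeds its mean by $s$ or more with probability at most $\exp(-2s^2/(NK^2))$. With $s=\zeta'k$, the probability in (10) is at most $\exp(-\Omega(1/\varepsilon))=o(\varepsilon)$. Thus $e_k\le(1+o(1))\varepsilon$, and letting $\zeta\to0$ proves (ii). $\square$

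**Proof of Corollary 1.** Split any $T(B+1)$ consecutive operations into $T$ blocks of length $B+1$. From the $j$-th block, keep one operation at each node of stage $T+1-j$. The kept operations form a backward pass. By Proposition 1, omitting the others cannot increase the resulting approximations. Now apply Theorem 1 (i) with all $N_t=\lfloor(k/(T(B+1)))^{1/d}\rfloor$. $\square$

**Proof of Theorem 2.** We work on the path $1,\dots,T$, where $Q_t(u)=-\sum_{s<t}\|u_s\|_1$ for $t\le d$. A feasible history $x_{[t]}$ is a linear function of $u=(u_1,\dots,u_t)$, and we identify the two.

*Step 1: profiles.* Put $\nu_1:=d$ and $\nu_s:=d-s+2$ for $2\le s\le d$. Then $1\le\nu_s\le d$ and $\prod_s\nu_s=d\cdot d!$. For $j=0,\dots,M$, let $\sigma_s(j)\in[0,1]$ solve

$$\rho\,\sigma^{\nu_s}+(1-\rho)\sigma=1-j/M.$$

The function $\sigma_s$ decreases strictly from $1$ to $0$. For $j<M$ put $r_s(j):=1-\sigma_s(j+1)/\sigma_s(j)\in(0,1]$. We claim that

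$$\sigma_s(j)^{\nu_s}\,r_s(j)\le\frac1{\rho\nu_sM}.\tag{11}$$

Write $\nu=\nu_s$, $y=\sigma_s(j)$, $\bar y=\sigma_s(j+1)$ and $\Delta=y-\bar y$. By convexity,

$$1/M\ge(\rho\nu\bar y^{\nu-1}+1-\rho)\Delta.$$

In particular $\Delta\le1/((1-\rho)M)\le(1-\rho)/d^2$. It follows that

$$\rho\nu y^{\nu-1}\le\rho\nu\bar y^{\nu-1}+\nu(\nu-1)\Delta\le\rho\nu\bar y^{\nu-1}+1-\rho.$$

Hence $\rho\nu y^{\nu-1}\Delta\le1/M$, which is (11).

*Step 2: the invariant.* For $A>0$ and $t\le d$, define

$$a_t^A(u):=A\rho^{1-t}\prod_{s\le t}\sigma_s(\|u_s\|_1),\qquad\vartheta_t^A(u):=Q_t(u)-a_t^A(u)\le U_t.$$

Say that $\varphi$ has property $\mathcal P(A)$ if, for all $t\le d$ and $u\in\{-1,0,1\}^{tM}$,

$$\varphi_t(u,\theta_1,\dots,\theta_{t-1})\le\vartheta_t^A(u)\quad\text{whenever }\theta_s\in[\vartheta_s^A(u),U_s]\text{ for all }s<t.$$

By induction on $t$, this property implies that $(u,\theta_1,\dots,\theta_t)\in\hat\Theta_t(\varphi)$ whenever $\theta_s\in[\vartheta_s^A(u),U_s]$ for all $s\le t$. It also implies $\mathcal P(A')$ for $0<A'\le A$. Put

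$$A_0:=\frac{\rho^{d+1}(1-\rho)}2,\qquad\Lambda:=\frac{\rho^{-d(d+1)}}{d\cdot d!\,M^d},\qquad A_{k+1}:=A_k(1-\Lambda A_k^d).$$

For $A\le A_0$ we have $\Lambda A^d\le1/2$ and $a_t^A\le\min\{1-\rho,\rho/2\}$. The start $\varphi^0$ has property $\mathcal P(A_0)$, because $\vartheta_t^{A_0}\ge-(d-1)M-1\ge-dM$.

*Step 3: a bound on all scaled cuts.* Let $t\le d$ and $(z_t,\theta_t)\in\hat\Theta_t(\varphi)$, and write $\theta_t=Q_t(u)-a$. Suppose that $\tilde z_{t+1}=(\tilde z_t,\tilde\theta_t,\tilde x_{t+1})$ is a finitely supported random point of $\Theta_{t+1}(\varphi)$ with

$$\mathbb E[(\tilde z_t,\tilde\theta_t)]=(z_t,\theta_t),\qquad\mathbb E\big[c_{t+1}^\top\tilde x_{t+1}+\varphi_{t+1}(\tilde z_{t+1})\big]\le Q_t(u)-\|u_t\|_1-a/\rho.\tag{12}$$

Then every scaled cut at node $t$ is at most $\theta_t$ at $z_t$. To see this, take expectations in (1) for the child $t+1$. For the other child use (8), where $v_m=Q_t(u)+\frac\rho{1-\rho}\|u_t\|_1$. Averaging the two inequalities gives

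$$\sum_{m\in C(t)}q_{tm}(\alpha_m-\beta_m^\top z_t-\tau_m\theta_t)\le Q_t(u)-a=\theta_t,$$

which rearranges to the assertion.

*Step 4: operations at nodes other than $d$ preserve $\mathcal P(A)$.* Only the nodes $t=1,\dots,d-1$ need attention. Let $z_t$ be a point as in $\mathcal P(A)$, and put $\theta_t=\vartheta_t^A(u)$. Let $\tilde z_{t+1}$ be the deterministic extension with $u_{t+1}=0$. By $\mathcal P(A)$ and $\sigma_{t+1}(0)=1$,

$$\varphi_{t+1}(\tilde z_{t+1})\le\vartheta_{t+1}^A(u,0)=Q_t(u)-\|u_t\|_1-a_t^A(u)/\rho.$$

Since $c_{t+1}=0$, Step 3 applies.

*Step 5: an operation at node $d$.* Suppose that $\mathcal P(A)$ holds with $A\le A_0$. We show that $\mathcal P(A')$ holds after the operation, where $A':=A(1-\Lambda A^d)$. Only the condition for $t=d$ has to be checked.

Fix $u$ and $\theta_s\in[\vartheta_s^{A'}(u),U_s]$ for $s<d$, and put $\theta_d=\vartheta_d^{A'}(u)$. This point lies in $\hat\Theta_d(\varphi)$. If $\|u_s\|_1=M$ for some $s$, then $\theta_d=Q_d(u)$, and the condition follows from feasibility. So assume that every block $u_s$ has a zero coordinate.

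Abbreviate $a_t=a_t^A(u)$, $\sigma_s=\sigma_s(\|u_s\|_1)$ and $r_s=r_s(\|u_s\|_1)$. Define

$$\pi_d:=a_d/\rho,\qquad\pi_{t-1}:=a_tr_t\pi_t/\rho,\quad t=d,\dots,2.$$

Since $a_t\le\rho/2$, these numbers sum to less than $1$. Let $\tilde u$ be the following random vector. With probability $\pi_s$, one zero coordinate of $u_s$ is replaced by a uniformly random sign and nothing else changes. With the remaining probability, $\tilde u=u$. Then $\mathbb E[\tilde u]=u$ and

$$\mathbb E[\vartheta_t^A(\tilde u)]=\vartheta_t^A(u)-\sum_{s<t}\pi_s+a_t\sum_{s\le t}\pi_sr_s.$$

For $t\ge2$, the bound $a_t\le1-\rho$ gives

$$\sum_{s<t}\pi_s(1-a_tr_s)\ge\rho\pi_{t-1}=a_tr_t\pi_t.$$

Hence $\mathbb E[\vartheta_t^A(\tilde u)]\le\vartheta_t^A(u)\le\theta_t$.

For $t=1$, the expectation equals $-a_1(1-\pi_1r_1)$. The factor $\sigma_s$ occurs exactly $\nu_s$ times in $a_d\prod_{t=2}^da_t$. So by (11),

$$\pi_1r_1=\rho^{-d}\,a_d\prod_{t=2}^da_t\prod_{s=1}^dr_s\le\rho^{-d}(A\rho^{1-d})^d\prod_{s=1}^d\sigma_s^{\nu_s}r_s\le\Lambda A^d.$$

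Hence $\mathbb E[\vartheta_1^A(\tilde u)]\le\vartheta_1^{A'}(u)\le\theta_1$.

For every $t\le d$ we can therefore choose a constant $\mu_t\in[0,1]$ such that $\tilde\theta_t:=(1-\mu_t)\vartheta_t^A(\tilde u)+\mu_tU_t$ has mean $\theta_t$. By $\mathcal P(A)$, the random point $(\tilde u,\tilde\theta)$ lies in $\hat\Theta_d(\varphi)$. Extend it by the unique feasible decision at the leaf $T$. There $\varphi_T\le0$, and the expected cost is

$$-\sum_{s\le d}\mathbb E\|\tilde u_s\|_1=Q_d(u)-\|u_d\|_1-\sum_{s\le d}\pi_s\le Q_d(u)-\|u_d\|_1-a_d^{A'}(u)/\rho.$$

So (12) holds, and Step 3 gives $\mathcal P(A')$.

*Step 6: conclusion.* After $k$ operations at node $d$, property $\mathcal P(A_k)$ holds, and thus $\varphi_1(0)\le-A_k$. The argument bounds each scaled cut separately, so it also covers adding only some of them.

The recursion shows that $A_k$ decreases to $0$. Therefore

$$A_{k+1}^{-d}-A_k^{-d}=A_k^{-d}\big((1-\Lambda A_k^d)^{-d}-1\big)\to d\Lambda.$$

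It follows that $kA_k^d\to1/(d\Lambda)=\rho^{d(d+1)}d!\,M^d$. $\square$

**Proof of Corollary 2.** Theorem 1 (ii) gives the upper bound. In Example 1, a backward pass contains one operation at node $d$, so $e_k\ge A_k$ by Theorem 2. With $H=(M,\dots,M)$, the supremum is thus at least $\rho^{d(d+1)}d!$ for every rational $\rho\in(0,1)$. $\square$

**Proof of Theorem 3.** *Step 1: validity.* For $n$ in stage $t$, define on $S_{[n]}$

$$V_n:=\gamma^{t-1}(J_n+Q_n)+\sum_{s<t}(1-\gamma)\gamma^{t-1-s}\psi_{n(s)}.$$

The weights sum to one, and $V_l=\psi_l$ at the leaves. We show that $\psi_n\le V_n$ on $S_{[n]}$ throughout the algorithm.

Initially this holds because $J_n+Q_n$ is an average of scenario costs, and so is at least $\underline J$. If it holds before an iteration, then on $S_{[n]}$ each new cut is at most

$$\sum_{m\in C(n)}q_{nm}\bar\psi_m\le\sum_{m\in C(n)}q_{nm}\min_{x_m\in\mathcal X_m(x_n)}V_m=\gamma V_n+(1-\gamma)\psi_n\le V_n.$$

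Adding cuts cannot decrease $V_n$, so the inequality persists. At the root it reads $\psi_1\le c_1^\top x_1+Q_1$ on $X_1$, which gives $\psi_1\le\Psi$ on $\operatorname{conv}(X_1)$.

By induction on the stage, each $\psi_n^k$ is at most the largest scenario cost on $S_{[n]}$. By convexity, the same holds on $\operatorname{conv}(S_{[n]})$.

*Step 2: uniform convergence.* The increasing limit of $\psi_n^k$ on the polytope $\operatorname{conv}(S_{[n]})$ is real-valued, convex and lower semicontinuous. A real-valued convex function on a polytope is upper semicontinuous [14, Theorem 10.2]. So the limit is continuous, and Dini's theorem shows that the convergence is uniform. Consequently, the uniformly bounded random variables

$$\varepsilon_k:=\max_{n\notin\mathcal L}\ \max_{\operatorname{conv}(S_{[n]})}(\psi_n^{k+1}-\psi_n^k)$$

tend to zero.

*Step 3: comparison functions.* Fix an affine $\ell\le Q_1$ and functions $f_m$ as in Definition 2. Put $h_l:=0$ at the leaves, and

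$$\zeta:=\sum_{s=2}^d(\gamma-\gamma^s)H_s,\qquad\zeta_t:=\zeta+\sum_{s=t+1}^d\gamma^sH_s.$$

For $n$ in stage $t\le T$, define

$$\chi_n:=c_1^\top x_1+\ell(x_1)+\sum_{s<t}\gamma^sf_{n(s+1)}(x_{n(s)})+\gamma^th_n(x_n)-\zeta_t.$$

Since $\zeta_1=\gamma\sum_{s\ge2}H_s$, we have

$$\chi_1\ge c_1^\top x_1+\ell-\gamma\sum_{t=1}^dH_t\quad\text{on }\operatorname{conv}(X_1).\tag{13}$$

For $m\in C(n)$, (3) gives $\chi_m\ge\chi_n+\gamma^t(f_m-h_n)$ on $S_{[m]}$. The terms in $h_n$ on the right cancel, so the right-hand side is a convex function of $x_{[n]}$. Its average over $m$ is $\chi_n$. By Jensen's inequality, the next node $m$ and point $\tilde x$ of the walk satisfy

$$\chi_n(x_{[n]})\le\mathbb E[\chi_m(\tilde x)].\tag{14}$$

At a leaf $l$ we claim that

$$\chi_l\le\gamma^dJ_l+\sum_{t=1}^d\omega_t\chi_{l(t)}\quad\text{on }S_{[l]}.\tag{15}$$

By (4), $J_l\ge c_1^\top x_1+\ell+\sum_{s\le d}(f_{l(s+1)}-h_{l(s)})$. Substitute this into the right-hand side of (15) and collect terms.

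- The coefficient of $c_1^\top x_1+\ell$ is $1$.
- The coefficient of $f_{l(s+1)}$ is $\gamma^d+\gamma^s(1-\gamma^{d-s})=\gamma^s$.
- The coefficient of $h_{l(s)}$ is $-\gamma^d+\omega_s\gamma^s=-\gamma^{d+1}$, so these terms are nonnegative.
- The constant subtracted is $\sum_t\omega_t\zeta_t=(1-\gamma^d)\zeta+\sum_{s=2}^d\gamma^sH_s(\gamma^{d-s+1}-\gamma^d)=\zeta=\zeta_T$.

This proves (15).

*Step 4: summing residuals.* Condition on the history $\mathcal F_k$ before iteration $k$. Let $Y$ be the value of $\chi_n-\psi_n^k$ at the current node and point of the walk, with $Y=0$ after the walk stops. Then $Y$ is bounded.

By (5) and (15), at a leaf $Y$ is at most the expectation of its next value. By (6) and (14), at a non-leaf node it is at most that expectation plus the residual

$$\sum_{m\in C(n)}q_{nm}\bar\psi_m^k(x_{[n]})-\psi_n^k(x_{[n]}).$$

The recorded cut is tight at $x_{[n]}$, so this residual is at most $\varepsilon_k$.

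The number $Z$ of leaf visits is geometric with parameter $\gamma^d$, and there are at most $dZ$ visits to non-leaf nodes. Summing over the walk and using the Cauchy–Schwarz inequality gives

$$\chi_1(x^k)-\psi_1^k(x^k)\le\mathbb E[dZ\varepsilon_k\mid\mathcal F_k]\le\sqrt2\,d\gamma^{-d}\,\mathbb E[\varepsilon_k^2\mid\mathcal F_k]^{1/2}.$$

The right-hand side does not depend on $\ell$. By (13), taking the supremum over $\ell$ yields

$$\Psi(x^k)-\psi_1^k(x^k)\le\gamma\sum_{t=1}^dH_t+\sqrt2\,d\gamma^{-d}\,\mathbb E[\varepsilon_k^2\mid\mathcal F_k]^{1/2}.$$

If uniformly bounded random variables tend to zero almost surely, then so do their conditional expectations along a filtration [7, Section 4.6]. This proves (7).

Statement (i) follows from (7), from $\psi_1^k\le\Psi$, and from $\min_{X_1}\Psi=\eta^*$. For (ii), apply (7) along a subsequence converging to a given point, and use Step 2 and the lower semicontinuity of $\Psi$. $\square$

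**Proof of Corollary 3.** Almost surely, Theorem 3 holds for all of the countably many runs. Every run gives valid lower bounds, and the limiting error of run $j$ is at most $2^{-j}\sum_tH_t$. The limiting error of the maximum is therefore at most $2^{-j}\sum_tH_t$ for every $j$, and so it is zero. $\square$
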